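# Placement of Virtual Inertia under Colored Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a power grid is driven by white noise, the effort of primary control is a nonincreasing convex function of the inertia coefficients, so virtual inertia is easy to place. Fluctuations of loads and renewables, however, are not white. In this article we determine for which disturbance spectra these properties survive, with no homogeneity assumption on the grid. Additional inertia is harmless on every grid if and only if the spectrum is a constant plus a mixture of the Gaussians $e^{-t\omega^2}$ with a nonincreasing weight. The effort is convex on every grid if and only if this weight is also convex. For every spectrum that fails the latter condition, except those that increase strictly with frequency, the placement problem is NP-hard to approximate within some constant factor larger than one. We illustrate the results on standard disturbance models. For Matérn spectra, the transition from convex to hard occurs exactly at the roll-off $\omega^{-2}$.

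## I. Introduction

Converter-interfaced generation lacks the rotating mass of the machines it displaces. The missing inertia can be emulated, but the devices are costly, and an operator has to decide which buses receive them.

Poolla, Bolognani, and Dörfler [1] cast this decision as an $\mathscr H_2$ optimization problem. It is non-convex in general, but they found an important exception. Under white noise of strength $v_i$ at bus $i$, the effort of primary control equals $\frac12\sum_i v_i/m_i$ on every network, where $m_i$ is the inertia at bus $i$ [1, Theorem 3]. Hence more inertia never hurts, the problem is convex, and inertia belongs where the disturbance is. This convexity was later used to design inertia markets [2]. A related mass law is known in vibration theory [3].

Colored disturbances have been studied mostly under structural assumptions. Coletta, Bamieh, and Jacquod [4] and Tyloo and Jacquod [5] derive closed forms for exponentially correlated noise and a uniform damping-to-inertia ratio. That uniformity is lost once inertia is redistributed at fixed damping. Weak heterogeneity is treated perturbatively, for step faults, in [6]. We leave the grid arbitrary and ask a question that does not appear to have been considered: *for which disturbance spectra do the white-noise conclusions hold on every grid?*

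Our contributions are the following. We characterize the spectra for which inertia never increases the control effort, and those for which the effort is convex (Theorem 6). The two classes differ, and both are strictly larger than the class of mixtures of exponentially correlated noises. We then prove a dichotomy (Theorem 7): for each fixed spectrum that is not strictly increasing, placement is either convex on every grid or has no polynomial-time approximation scheme unless P = NP. On the convex side, we show that a localized disturbance is best met at its own bus, and that greedy placement of discrete devices is near-optimal.

On the methodological side, the positive results use the random-walk expansion of Symanzik and of Brydges, Fröhlich, and Spencer [7]. The two classes of spectra are known in real analysis. In the variable $\omega^2$, they belong to the first two levels of the pre-Stieltjes hierarchy [8], [9], which originates in Widder's work [10]. What is new here is that they govern all damped networks and mark the boundary of tractability.

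Section II states the problem, Section III contains the results, Section IV applies them to common disturbance models, and Section V concludes.

*Notation.* We write $[z]$ for the diagonal matrix of a vector $z$, $\mathbf 1$ for the vector of ones, and $e_i$ for the unit vectors. The symbols $\circ$ and $\otimes$ denote the entrywise and Kronecker products, and $\|\cdot\|$ is the Euclidean or spectral norm. A smooth function $g$ on $(0,\infty)$ is *completely monotone* if $(-1)^jg^{(j)}\ge0$ for all $j\ge 0$. By Bernstein's theorem, this holds if and only if $g$ is the Laplace transform of a positive measure on $[0,\infty)$, and that measure is unique [11]. If the real or the imaginary part of a complex symmetric matrix $Z$ is definite, with eigenvalues of modulus at least $a$, then $\|Z^{-1}\|\le1/a$. We use this fact without comment.

## II. Problem Formulation

### A. System model

A *grid* consists of a connected network on $n$ buses with susceptance Laplacian $L$, damping coefficients $d_i>0$, and disturbance strengths $v_i\ge0$. Given inertias $m_i>0$, set $M=[m]$, $D=[d]$, and $V=[v]$. As in [1], the dynamics are
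$$M\ddot\theta+D\dot\theta+L\theta=V^{1/2}\eta .\tag{1}$$
The inputs $\eta_i$ are uncorrelated stationary processes with a common *spectrum* $\Phi$. This is a bounded, measurable, even, nonnegative function, defined up to null sets. White noise corresponds to $\Phi\equiv1$.

Let $X(s)=(s^2M+sD+L)^{-1}$, $G(s)=sX(s)$, and $\underline d=\min_id_i$. For $s\ne0$ with $\operatorname{Re}s\ge0$, the real part of $G^{-1}=sM+D+L/s$ is at least $D$, with equality on the imaginary axis. Hence $G$ is stable, and on that axis
$$\|G\|\le1/\underline d,\qquad G^*DG=GDG^*=\operatorname{Re}G\succeq0 .\tag{2}$$

### B. Primary control effort

By (2), the steady-state effort of primary control is
$$J(m)=\mathbb E\,[\dot\theta^{\mathsf T}D\dot\theta]=\frac12\sum_iv_i\langle G_{ii}\rangle,\qquad \langle F\rangle:=\frac1\pi\int_{\mathbb R}\Phi(\omega)\operatorname{Re}F(\mathrm i\omega)\,\mathrm d\omega .\tag{3}$$
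With $\Phi=|\hat\eta|^2$, the same expression gives the total effort caused by a deterministic fault of waveform $\eta(t)$, summed over the fault locations. The placement problem of [1] reads
$$\text{minimize } J(m)\quad\text{subject to}\quad \mathbf 1^{\mathsf T}m\le m_{\rm bdg},\quad 0<\underline m_i\le m_i\le\overline m_i .\tag{4}$$

**Lemma 1 (Spectral identities).** *For every $y>0$,*
$$\frac1\pi\int_{\mathbb R}\frac{\operatorname{Re}G(\mathrm i\omega)}{y+\omega^2}\,\mathrm d\omega=X(\sqrt y),\qquad \frac1\pi\int_{\mathbb R}\operatorname{Re}G(\mathrm i\omega)\,\mathrm d\omega=M^{-1}.$$

*Proof.* The first identity is Poisson's formula for $G$ at the point $\sqrt y$. Multiplying it by $y$ and letting $y\to\infty$ gives the second by monotone convergence. ∎

In particular, $J\le\frac12\|\Phi\|_\infty\sum_iv_i/m_i$. For exponentially correlated noise, $\Phi=1/(1+\tau^2\omega^2)$, we obtain
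$$J(m)=\tfrac12\operatorname{Trace}\big(V(M+\tau D+\tau^2L)^{-1}\big).\tag{5}$$
The network reappears as soon as $\tau>0$, but $J$ remains nonincreasing and convex. The following classes describe how far this extends.

**Definition.** A function belongs to $\mathcal S_1$ if it has the form
$$\Phi(\omega)=c+\int_0^\infty e^{-t\omega^2}\psi(t)\,\mathrm dt,\tag{6}$$
where $c\in\mathbb R$ and the *profile* $\psi\ge0$ is integrable and nonincreasing. It belongs to $\mathcal S_2$ if $\psi$ is also convex.

For a spectrum, $c=\Phi(\infty)\ge0$ is the white component. Every member of $\mathcal S_1$ is constant or strictly decreasing in $|\omega|$.

## III. Optimal Inertia Allocation

### A. A path representation

**Theorem 2 (Path representation).** *There are positive measures $\nu_i$ on $\mathbb R^n_{\ge0}\setminus\{0\}$, depending only on $L$, such that for every spectrum of the form (6),*
$$J(m)=\frac12\sum_iv_i\Big(\frac c{m_i}+\int\mathbb E\,\psi\big(m^{\mathsf T}\ell+\xi\,(d^{\mathsf T}\ell)^2\big)\,\nu_i(\mathrm d\ell)\Big).\tag{7}$$
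*Here $\xi=1/(2\zeta^2)$, with $\zeta$ a standard normal variable.*

*Proof.* Let $B\ge0$ be the matrix of line susceptances. For a positive vector $z$, put $\Delta=\operatorname{diag}(L_{jj}+z_j)$. The row sums of $\Delta^{-1}B$ are less than one, so
$$(L+[z])^{-1}=\sum_{k\ge0}(\Delta^{-1}B)^k\Delta^{-1}.$$
Each entry is a nonnegative combination of products of factors $(L_{jj}+z_j)^{-1}=\int_0^\infty e^{-uz_j}e^{-uL_{jj}}\mathrm du$. Therefore
$$(L+[z])^{-1}_{ii}=\int e^{-z^{\mathsf T}\ell}\,\nu_i(\mathrm d\ell)$$
for a positive measure $\nu_i$ that does not depend on $z$.

Take $z=ym+\sqrt y\,d$ and use the classical identity $e^{-a\sqrt y}=\mathbb E\,e^{-ya^2\xi}$ for $a\ge0$. This gives
$$X_{ii}(\sqrt y)=\int\mathbb E\,e^{-y\left(m^{\mathsf T}\ell+\xi(d^{\mathsf T}\ell)^2\right)}\,\nu_i(\mathrm d\ell).$$
By Lemma 1, $X_{ii}(\sqrt y)$ is also the Laplace transform of
$$p_i(t)=\frac1\pi\int_{\mathbb R}e^{-t\omega^2}\operatorname{Re}G_{ii}(\mathrm i\omega)\,\mathrm d\omega .$$
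By uniqueness, $p_i(t)\,\mathrm dt$ is the image of $\nu_i\times\operatorname{law}(\xi)$ under the map $(\ell,\xi)\mapsto m^{\mathsf T}\ell+\xi(d^{\mathsf T}\ell)^2$. Finally, Tonelli's theorem and Lemma 1 give $\langle G_{ii}\rangle=c/m_i+\int\psi\,p_i\,\mathrm dt$, which proves (7). ∎

The vector $\ell$ lists the times that a closed random walk from bus $i$ spends at each bus. The inertias enter the integral only through the linear form $m^{\mathsf T}\ell$, so $J$ inherits the shape of $\psi$.

### B. Test networks

For the converse, we build networks that are sensitive to the shape of the spectrum. A *grounded grid* is obtained by replacing $L$ with a symmetric matrix $K$ that has nonpositive off-diagonal entries and positive row sums. We call these row sums the *ground susceptances*. A grounded grid need not be connected, and (2) and (3) remain valid for it.

To turn it into a grid of type (1), we *anchor* it. Each bus is joined, by a line equal to its ground susceptance, to its own new undisturbed bus of unit inertia and damping $d_0\ge\underline d$. The new buses may be joined to one another by arbitrary lines.

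**Lemma 3 (Anchoring).** *For all $m$, anchoring changes $J(m)$ by at most $\|\Phi\|_\infty(\mathbf 1^{\mathsf T}v)\,\bar g\,\underline d^{-3/2}d_0^{-1/2}$, where $\bar g$ is the largest ground susceptance.*

*Proof.* Let $s=\mathrm i\omega$ and $g=K\mathbf 1$. In the anchored grid, the block $Z_0$ of $X^{-1}$ on the new buses has imaginary part $\omega d_0I$. The block $\tilde G$ of the transfer matrix on the old buses satisfies $\tilde G^{-1}=G^{-1}-E$, where $E=[g]Z_0^{-1}[g]/s$. Thus $\tilde G-G=\tilde GEG$, and (2) yields
$$\|\tilde G-G\|\le\min\Big\{\frac2{\underline d},\ \frac{\bar g^2}{\underline d^2d_0\,\omega^2}\Big\}.$$
The right side has integral $4\sqrt2\,\bar g\,\underline d^{-3/2}d_0^{-1/2}$. The claim follows from (3), since $4\sqrt2<2\pi$. ∎

A *filter* is a grounded path of $N\ge3$ buses with unit inertias, common damping $d$, and matrix $xI-bA_N$. Here $A_N$ is the adjacency matrix of the path, and $d,x,b$ are positive rationals with $2b<x$. Its end-to-end transfer function is
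$$F(s)=X_{N1}(s)=\frac{b^{N-1}}{\det(qI-bA_N)},\qquad q=s^2+ds+x .$$
Note that $F(\mathrm i\omega)=O((1+|\omega|)^{-6})$. To each filter we associate the numbers
$$\alpha=\langle s^3F^2\rangle,\qquad \beta=\langle s^5F^2\rangle .$$

**Lemma 4 (Filters detect the classes).** *Let $\Phi$ be bounded, measurable, even, and real, possibly with negative values, and let $k\in\{1,2\}$. If $\langle s^{2k+1}F^2\rangle\ge0$ for every filter, then $\Phi\in\mathcal S_k$.*

*Proof.* Divide by $b^{2N-2}$ and let $b\to0$. By dominated convergence and continuity in $(d,x)$,
$$\langle s^{2k+1}q^{-2N}\rangle\ge0\qquad\text{for all real } d,x>0\text{ and all }N\ge3 .$$
Integrate this inequality against a smooth function $\chi(x)\ge0$ with compact support in $(0,\infty)$. With $j=2N-1$ and $s=\mathrm i\omega$, integration by parts gives
$$j!\,\operatorname{Re}\Big(s^{2k+1}\!\int\frac{\chi(x)}{q^{2N}}\,\mathrm dx\Big)=(-1)^k|\omega|^{2k+1}\!\int\chi^{(j)}(x)\,\frac{d\,|\omega|}{(x-\omega^2)^2+d^2\omega^2}\,\mathrm dx .$$
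The last kernel is $\pi$ times a Poisson kernel. So the right side is $O(|\omega|^{2k+1})$ and tends to $(-1)^k\pi|\omega|^{2k+1}\chi^{(j)}(\omega^2)$ as $d\to0$. The left side is $O(|\omega|^{2k+1-4N})$ for large $|\omega|$. Both bounds are uniform in $d$.

Put $g(x)=x^k\Phi(\sqrt x)$. Dominated convergence gives $(-1)^k\int g\,\chi^{(j)}\mathrm dx\ge0$. Since $j$ is odd, this says that
$$(-1)^{j-k}g^{(j)}\ge0\tag{8}$$
in the sense of distributions, for every odd $j\ge5$. A distribution whose $j$-th derivative is a measure is of class $C^{j-2}$, so we may take $g$ to be smooth.

Suppose that (8) holds for some $j\ge k+2$. Then $(-1)^{j-k}g^{(j-1)}$ is nondecreasing. If it were positive anywhere, $|g|$ would grow at least like $x^{j-1}$, contradicting $|g|\le\|\Phi\|_\infty x^k$. Hence (8) holds for $j-1$, and by induction for all $j\ge k+1$.

In particular, $g^{(k)}$ is nonincreasing. The $k$-th difference quotient of $g$ on the nodes $x,2x,\dots,(k+1)x$ is bounded uniformly in $x$, and it equals a value of $g^{(k)}$ on $[x,(k+1)x]$. Thus $g^{(k)}$ is bounded. Let $k!\,c$ be its limit at infinity. By Bernstein's theorem,
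$$g^{(k)}(x)=k!\,c+\int e^{-ux}\rho(\mathrm du)$$
for a finite positive measure $\rho$ on $(0,\infty)$.

The remaining step is as in [8], [9]. Define $\psi(t)=\int_{u>t}(u-t)^{k-1}u^{-k}\rho(\mathrm du)$. This function is integrable and nonincreasing, and it is convex if $k=2$. Let $\tilde\Phi$ be given by (6). We have
$$x^k\int_0^ue^{-tx}\frac{(u-t)^{k-1}}{u^k}\,\mathrm dt=\begin{cases}(1-e^{-ux})/u,&k=1,\\ (e^{-ux}-1+ux)/u^2,&k=2.\end{cases}$$
Hence $x^k\tilde\Phi(\sqrt x)$ and $g(x)$ have the same $k$-th derivative. Their difference is a polynomial of degree less than $k$ that is $O(x^k)$ at the origin, so it vanishes. ∎

We now let filters drive a *core*. This is an undisturbed grounded grid with matrix $K$, damping $\epsilon^2I$, and inertia vector $\epsilon z$, where $1\le z_j\le2$.

Each filter $f$ is disturbed only at its first bus, with strength $v_f$. Its last bus is joined to core bus $j$ with susceptance $\kappa\,(t_f)_j$, where $t_f\ge0$ is its *tap vector*. We subtract each new susceptance from the ground susceptances at both ends, so that the diagonal blocks do not change, and we require that these remain positive. Let $T$ be the matrix with columns $t_f$, and put $\Gamma=K^{-1}$ and $u_f=\Gamma t_f$.

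**Lemma 5 (Second-order expansion).** *Fix $\Phi$, finitely many filter types, and $\gamma>0$. There are constants $C,\epsilon_0>0$, depending only on these data, such that whenever $\|\Gamma\|\le\gamma$, $\epsilon\le\epsilon_0$, and $\kappa\|T\|\le\epsilon^3$,*
$$\frac{2(J-J_0)}{\kappa^2}=\sum_fv_f\Big(-\epsilon\,\alpha_f\,u_f^{\mathsf T}[z]u_f+\epsilon^2\beta_f\,u_f^{\mathsf T}[z]\Gamma[z]u_f\Big)+\mathcal E .\tag{9}$$
*Here $J_0$ does not depend on $z$, and $|\mathcal E|\le C\epsilon^3\sum_fv_f\|t_f\|^2$.*

*Proof.* Let $s=\mathrm i\omega$ and $\Omega=1+|\omega|$. The core block of $X^{-1}$ is $Z=K+Y$, where $Y=\epsilon s^2[z]+\epsilon^2sI$ and $\|Y\|\le2\epsilon\Omega^2$.

If $4\gamma\epsilon\omega^2\le1$, then $\operatorname{Re}Z\succeq I/(2\gamma)$. Otherwise $\|Z^{-1}\|\le1/(\epsilon^2|\omega|)$, which is at most $16\gamma^2|\omega|^3$ and at most $2\sqrt\gamma\,\epsilon^{-3/2}$. In both cases,
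$$\|Z^{-1}\|\le C\min\{\Omega^3,\epsilon^{-3/2}\}.$$

Let $X^f$ denote the matrix $X$ of the isolated filter $f$, which is bounded on the imaginary axis. By block inversion, the diagonal entry of $X$ at the first bus of $f$ is
$$X^f_{11}+\kappa^2F_f^2\;t_f^{\mathsf T}\tilde Z^{-1}t_f,\qquad \tilde Z=Z-\kappa^2\,T\operatorname{diag}(X^f_{NN})\,T^{\mathsf T}.$$
Since $\|\tilde Z-Z\|\le C\epsilon^6$ and $\|Z^{-1}\|\le C\epsilon^{-3/2}$, we have $\|\tilde Z^{-1}-Z^{-1}\|\le C\epsilon^3$. Combining this with the identity
$$Z^{-1}=\Gamma-\Gamma Y\Gamma+(\Gamma Y)^2\Gamma-(\Gamma Y)^3Z^{-1}$$
gives, in spectral norm,
$$\tilde Z^{-1}=(\Gamma-\epsilon^2s\Gamma^2)-\epsilon s^2\,\Gamma[z]\Gamma+\epsilon^2s^4\,\Gamma[z]\Gamma[z]\Gamma+O(\epsilon^3\Omega^9).$$
The first term does not depend on $z$. As $sF_f^2=O(\Omega^{-11})$, we may integrate term by term in (3), and (9) follows. ∎

### C. Classification of spectra

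We say that $J$ has *diminishing returns* if $J(m+a+b)+J(m)\ge J(m+a)+J(m+b)$ for all $m>0$ and all vectors $a,b\ge0$.

**Theorem 6 (Classification).** *Let $\Phi$ be a spectrum.*

*(a) $J$ is nonincreasing in each $m_i$ on every grid if and only if $\Phi\in\mathcal S_1$.*

*(b) The following are equivalent: $J$ is convex on every grid; $J$ has diminishing returns on every grid; $\Phi\in\mathcal S_2$.*

*Whenever one of these properties fails, it fails on a tree with a single disturbed bus.*

*Proof.* Sufficiency follows from (7). Since $\ell\ge0$, the function $m\mapsto\psi(m^{\mathsf T}\ell+\text{const})$ is nonincreasing if $\psi$ is. If $\psi$ is convex, this function is convex and has diminishing returns. The term $c/m_i$ has all three properties.

For necessity, apply Lemma 5 with a single filter and
$$K=\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\qquad t_f=e_1,\qquad v_f=1,\qquad\kappa=\epsilon^3 .$$
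The grounded grid is a path, and all entries of $\Gamma$ and $u_f$ are positive.

If $\Phi\notin\mathcal S_1$, Lemma 4 provides a filter with $\alpha<0$. For small $\epsilon$, (9) shows that $J$ is larger at $z=(2,1)$ than at $z=(1,1)$.

If $\Phi\notin\mathcal S_2$, there is a filter with $\beta<0$. The linear term of (9) cancels in second differences. Hence, for small $\epsilon$, the second difference of $J$ over $z_1=1,\frac32,2$ and its mixed difference over $z\in\{1,2\}^2$ are both negative.

By Lemma 3, these strict inequalities persist after anchoring with large $d_0$. An anchored path, with no lines between the new buses, is a tree. ∎

### D. A complexity dichotomy

Loss of convexity does not by itself make a problem hard. Here it does, outside one family of spectra. We use the following result of Alimonti and Kann [12]: there is $\varrho_0>0$ such that it is NP-hard to find, in a cubic graph, a cut of at least $1-\varrho_0$ times the maximum size.

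**Theorem 7 (Dichotomy).** *Fix a spectrum $\Phi$ that is not strictly increasing in $|\omega|$.*

*(a) If $\Phi\in\mathcal S_2$, then (4) is a convex program on every grid.*

*(b) If $\Phi\notin\mathcal S_2$, there is $\varrho>0$ such that it is NP-hard to find a feasible allocation whose cost is within a factor $1+\varrho$ of the optimum. This holds on grids of bounded degree in which all data except the budget come from a fixed finite set of rationals.*

The hypothesis covers every disturbance of finite variance, with or without added white noise.

*Proof.* Part (a) follows from Theorem 6. For (b), note that $\Phi$ is neither constant nor strictly increasing. So $-\Phi\notin\mathcal S_1$, and hence also $-\Phi\notin\mathcal S_2$. Applying Lemma 4 to $\Phi$ and to $-\Phi$, we find three filter types with
$$\alpha_1>0,\qquad\beta_2<0,\qquad\beta_3>0 .$$
Type 1 will reward spending the budget, type 2 will reward extreme allocations, and type 3 will penalize equal allocations at adjacent vertices.

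*Step 1: constants.* Choose a positive integer $v_\star$ such that $\mu:=-(v_\star\beta_2+3\beta_3)>0$. Set
$$a_0=1+4(v_\star|\alpha_2|+6|\alpha_3|),\qquad \bar w=1+2a_0/\alpha_1,$$
and choose an integer $h\ge2$ with $(h-1)\mu/2\ge\bar w|\beta_1|$. Let $\delta$ be the reciprocal of a large integer, to be fixed in Step 4, and put
$$\epsilon=\delta^2,\qquad r=\epsilon^{-4},\qquad\kappa=\epsilon^6 .$$
The constants in $O(\cdot)$ below depend neither on $\delta$, nor on the graph, nor on the allocation.

*Step 2: the grid.* Let $H$ consist of two disjoint copies of a given cubic graph. Let $p$ be its number of vertices, $A$ its adjacency matrix, and $c^*\ge3p/4$ its maximum cut size. Choosing opposite sides in the two copies shows that some maximum cut has $p/2$ vertices on each side.

The core has a group of $r$ buses for each vertex of $H$. With $\Pi=\mathbf 1_r\mathbf 1_r^{\mathsf T}/r$ and $R=(I-\delta A)^{-1}$, its matrix and the inverse are
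$$K=I-\Big(\big(1-\tfrac1h\big)I+\tfrac\delta hA\Big)\otimes\Pi,\qquad \Gamma=I+(hR-I)\otimes\Pi .$$
The off-diagonal entries of $K$ are nonpositive, and its row sums equal $(1-3\delta)/h$. For $\delta\le1/6$ we have $\|R\|\le2$ and $\|\Gamma\|\le2h$. Attach the following filters.

| Type | One for each | Strength | Tap vector $t_f$ | $u_f=\Gamma t_f$ |
|---|---|---|---|---|
| 1 | core bus $j$, in group $a$ | $w_a$ | $e_j$ | $\Gamma e_j$ |
| 2 | vertex $a$ | $v_\star$ | $h^{-1}e_a\otimes\mathbf 1_r$ | $Re_a\otimes\mathbf 1_r$ |
| 3 | edge $ab$ | $1$ | $h^{-1}(e_a+e_b)\otimes\mathbf 1_r$ | $R(e_a+e_b)\otimes\mathbf 1_r$ |

Over the filters of types 2 and 3, the sums of $v_f\alpha_fu_fu_f^{\mathsf T}$ and of $v_f\beta_fu_fu_f^{\mathsf T}$ equal $P\otimes r\Pi$ and $Q\otimes r\Pi$, where
$$P=R\big(v_\star\alpha_2I+\alpha_3(3I+A)\big)R,\qquad Q=R(-\mu I+\beta_3A)R .$$
Let $w_a$ be a multiple of $\epsilon^2$ within $\epsilon^2$ of $(a_0-P_{aa})/\alpha_1$. Since $|P_{aa}|\le a_0-1$, we have $0<w_a\le\bar w$ for small $\delta$. Once $\delta$ is fixed, the $w_a$ can be computed in polynomial time from fixed rational approximations of $\alpha_1,\alpha_2,\alpha_3$.

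We have $TT^{\mathsf T}=I+rh^{-2}(4I+A)\otimes\Pi$, so $\kappa\|T\|\le2\kappa\sqrt r\le\epsilon^3$. Each ground susceptance is lowered by at most $\kappa r=\epsilon^2$, and $\sum_fv_f\|t_f\|^2=O(pr)$. Thus Lemma 5 applies for small $\delta$.

The inertias outside the core are fixed by their capacity bounds. In the core, write $z=\mathbf 1+x$ with $0\le x_j\le1$, and let $\bar z,\bar x\in\mathbb R^p$ be the vectors of group averages. Choose the budget so that it reads $\mathbf 1^{\mathsf T}\bar x\le p/2$.

*Step 3: the cost.* For type 1, $\|u_f-e_j\|=O(r^{-1/2})=O(\epsilon^2)$. The two forms in (9) therefore equal $z_j+O(\epsilon^2)$ and $z_j^2+O(\epsilon^2)$. Types 2 and 3 together contribute
$$-\epsilon r\sum_aP_{aa}\bar z_a+\epsilon^2\Big(\sum_aQ_{aa}\sum_{j\in a}z_j^2+r\,\bar z^{\mathsf T}\big(Q\circ(hR-I)\big)\bar z\Big).$$
Now $R=I+\delta A+O(\delta^2)$, $A_{aa}=0$, and $(A^2)_{aa}=3$. It follows that $w_a=w+O(\delta^2)$ for a common $w\in(0,\bar w]$, and that $Q_{aa}=-\mu'+O(\delta^2)$, where $\mu'=\mu-6\delta\beta_3\ge\mu/2$. The spectral norm is submultiplicative under $\circ$, so
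$$Q\circ(hR-I)=-(h-1)\mu'I+h\delta\beta_3A+O(\delta^2).$$
The normalized cost $\hat J=2(J-J_0)/(\kappa^2\epsilon^2r)$ thus satisfies
$$\hat J=-\frac{a_0}\epsilon\mathbf 1^{\mathsf T}\bar z+(w\beta_1-\mu')\frac{\|z\|^2}r-(h-1)\mu'\|\bar z\|^2+h\delta\beta_3\,\bar z^{\mathsf T}A\bar z+O(p\delta^2).\tag{10}$$

Introduce the unused budget $\sigma=p/2-\mathbf 1^{\mathsf T}\bar x\ge0$ and the quantities
$$\Delta_0=\frac1r\sum_jx_j(1-x_j),\qquad\Delta_1=\sum_a\bar x_a(1-\bar x_a),\qquad\operatorname{cut}(\bar x)=\sum_{ab\in E(H)}(\bar x_a+\bar x_b-2\bar x_a\bar x_b).$$
By concavity, $0\le\Delta_0\le\Delta_1$. Direct expansion gives
$$\frac{\|z\|^2}r=\frac{5p}2-3\sigma-\Delta_0,\qquad\|\bar z\|^2=\frac{5p}2-3\sigma-\Delta_1,\qquad\bar z^{\mathsf T}A\bar z=\frac{15p}2-9\sigma-\operatorname{cut}(\bar x).$$
Substituting into (10), we obtain
$$\hat J=\text{const}+\Big(\frac{a_0}\epsilon+O(1)\Big)\sigma+\Big[(h-1)\mu'\Delta_1+(\mu'-w\beta_1)\Delta_0\Big]-h\delta\beta_3\operatorname{cut}(\bar x)+O(p\delta^2).$$
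The term in $\sigma$ is nonnegative for small $\delta$, and the square bracket is nonnegative by the choice of $h$. Both vanish at the allocation $z^*$ whose $\bar x$ is the indicator of a balanced maximum cut. Hence there is a constant $C_1$, independent of $\delta$ and $H$, such that every feasible $z$ satisfies
$$\hat J(z)-\hat J(z^*)\ge h\delta\beta_3\big(c^*-\operatorname{cut}(\bar x)\big)-C_1p\delta^2 .\tag{11}$$

*Step 4: the gap.* Fix $\delta$ small enough for the preceding steps and such that $(C_1+3)\delta\le\frac34\varrho_0h\beta_3$. Anchor the grid, and join the new buses by a path of unit lines to make it connected. The total disturbance strength is at most a constant times $p$. By Lemma 3, there is an integer $d_0$, independent of $H$, for which anchoring changes $\hat J$ by at most $p\delta^2$.

The resulting grid has size linear in $p$ and bounded degree, and its data other than the budget lie in a fixed finite set. All disturbed buses have unit inertia, so its cost is at most $C_2p$ by Lemma 1, with $C_2$ independent of $H$.

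Let $\varrho=\kappa^2\epsilon^2r\delta^2/(2C_2)$. An allocation within a factor $1+\varrho$ of the optimum of the anchored grid then satisfies $\hat J(z)-\hat J(z^*)\le3p\delta^2$. By (11),
$$c^*-\operatorname{cut}(\bar x)\le\tfrac34\varrho_0\,p\le\varrho_0c^* .$$
The function $\operatorname{cut}$ is affine in each coordinate, so we can round $\bar x$ to a binary vector, one coordinate at a time, without decreasing it. The better of the two copies then carries a cut of at least $1-\varrho_0$ times the maximum size. ∎

### E. Noteworthy consequences

The path representation also extends the design rules of [1], including its planning problem with a limited number of devices.

**Corollary 8 (Design rules).**

*(a) Let $\Phi\in\mathcal S_2$, and let only bus 1 be disturbed. Moving inertia from any other bus to bus 1 never increases $J$. Hence some optimal allocation gives bus 1 as much inertia as the constraints allow.*

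*(b) Let $\Phi\in\mathcal S_2$. Suppose that a given number of devices must be chosen from a list, each adding a given inertia at a given bus. Greedy selection achieves at least a fraction $1-1/e$ of the largest possible reduction of $J$.*

*(c) Let $\Phi\in\mathcal S_1$. Then a convex program solves (4) within a factor $4/3$.*

*Proof.* (a) The term $c/m_1$ does not increase. The profile is a positive mixture of the functions $t\mapsto(u-t)_+$, so it suffices to treat $\int(u-t)_+\,p_1(t)\,\mathrm dt$ for each $u>0$. This expression is continuous in $u$, with Laplace transform $X_{11}(\sqrt y)/y^2$. The derivative of the transform in the direction $e_1-e_j$ of $m$ is
$$-X_{11}^2\,\frac{1-\phi^2}y,\qquad \phi=X_{j1}/X_{11}.$$

Let $Z'$ be $X^{-1}$ with bus 1 deleted, and let $b\ge0$ be the vector of susceptances to bus 1. Then $\phi=e_j^{\mathsf T}Z'^{-1}b$. The expansion used for Theorem 2 shows that the entries of $Z'^{-1}$ are completely monotone in $y$, and $Z'\mathbf 1\ge b$ gives $\phi\le1$. So $\phi^2$ is the Laplace transform of a measure $\rho$ of mass at most one, and $(1-\phi^2)/y$ is the transform of $1-\rho([0,t])\ge0$.

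Integrating along the move, the total decrease of the transform is completely monotone. The claim follows from uniqueness of Laplace transforms.

(b) By Theorem 6, the reduction of $J$ is a nondecreasing submodular function of the set of devices, and it vanishes on the empty set. For such functions, greedy selection under a cardinality constraint achieves a fraction $1-1/e$ of the optimum [13].

(c) Writing $\psi(t)=\int_{u>t}\rho(\mathrm du)$ almost everywhere, we compare
$$\Phi=c+\int\frac{1-e^{-u\omega^2}}{\omega^2}\,\rho(\mathrm du)\qquad\text{with}\qquad\tilde\Phi=c+\int\frac u{1+u\omega^2}\,\rho(\mathrm du).$$
The cost $\tilde J$ for $\tilde\Phi$ is convex by (5). With $x=u\omega^2$, the ratio of the integrands is $(1-e^{-x})(1+x)/x\ge1$, which tends to one at $0$ and at $\infty$. At a critical point $e^x=1+x+x^2$, and the ratio equals $(1+x)^2/(1+x+x^2)\le4/3$. By (2) and (3), $\tilde J\le J\le\frac43\tilde J$, so it suffices to minimize $\tilde J$. ∎

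For the special cost (5), part (b) parallels known submodularity results in leader selection [14].

Our results also cover frequency penalties under a uniform disturbance-damping ratio $V=\lambda D$, the second solvable case of [1]. Indeed, (2) gives $\mathbb E\sum_is_i\dot\theta_i^2=\frac\lambda2\sum_is_i\langle G_{ii}\rangle$ for weights $s_i\ge0$, which is (3) with $\lambda s_i$ in place of $v_i$.

## IV. Case Study: Common Disturbance Models

The classes $\mathcal S_1$ and $\mathcal S_2$ are invariant under rescaling of time, and the profile of a spectrum is unique. This makes the following examples easy to classify.

(a) *Matérn spectra.* For $\Phi=(1+\omega^2)^{-a}$ with $a>0$, the weight in (6) is proportional to $t^{a-1}e^{-t}$. For $a\le1$ it is nonincreasing and convex, so placement is convex. For $a>1$ it is not monotone, so inertia can hurt and placement is hard. For instance, take $a=2$ and one bus with $v=1$ and ground susceptance $g$. Differentiating the first identity of Lemma 1 in $y$ gives
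$$J=\frac{m+d/2}{2(m+d+g)^2},$$
which increases with $m$ as long as $m<g$.

(b) *Wind power.* Reported spectra decay like $\omega^{-5/3}$ for wind turbines [15] and like $\omega^{-7/3}$ after geographic aggregation [16]. When modeled by the Matérn family, they lie on opposite sides of the threshold.

(c) *A family with all three behaviors.* The spectrum $\Phi=(\omega^2+1+a)/(1+\omega^2)^2$, with $a\ge-1$, has weight $\psi=(1+at)e^{-t}$. Since $-\psi'=(1-a+at)e^{-t}$ and $\psi''=(1-2a+at)e^{-t}$, we obtain the following.

| Range | Can inertia hurt? | Problem (4) |
|---|---|---|
| $0\le a\le\frac12$ | no | convex |
| $\frac12<a\le1$ | no | hard, but approximable within $4/3$ |
| $a<0$ or $a>1$ | yes | hard |

Only $a=0$ gives a positive mixture of exponentially correlated noises, because such mixtures have completely monotone profiles. Thus convexity for $0<a\le\frac12$ does not follow by averaging (5).

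(d) *Faults of finite duration.* An exponentially decaying fault leads to (5), up to a constant factor, and hence to a convex problem. A rectangular fault has a non-monotone spectrum. For any fixed clearing time, inertia can therefore hurt and placement is hard.

(e) *The excluded family.* The hypothesis of Theorem 7 cannot simply be dropped. The spectrum $\Phi=\omega^2/(1+\omega^2)$ is not in $\mathcal S_2$. However, with $W=D+L$, formula (5) and the Woodbury identity give
$$2J=\operatorname{Trace}\Big(V\big(M^{-1}-W^{-1}+W^{-1}(M^{-1}+W^{-1})^{-1}W^{-1}\big)\Big).$$
So (4) becomes a convex program in the variables $1/m_i$.

## V. Conclusions

We determined the disturbance spectra for which the white-noise rules of inertia placement hold on every grid. The answer depends only on the profile of the spectrum. Inertia never increases the primary control effort exactly when the profile is nonincreasing, and the effort is convex exactly when the profile is also convex. Outside the convex class, and apart from strictly increasing spectra, placement admits no polynomial-time approximation scheme unless P = NP.

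The negative results are worst-case statements. They use purpose-built grids and give a very small constant $\varrho$, so they do not rule out good behavior on a particular network. We have not determined the best approximation ratios, and we have not treated angle penalties or disturbances that are correlated across buses.
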